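# Consensus as Cuckoo Hashing: Recovering K Well-Separated Clusters from O(log K) Randomly Initialized Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consensus-based clustering methods are less sensitive to initialization in practice than Lloyd's algorithm. A proposed explanation is that the initial centers of all users jointly cover the clusters. However, a consensus term never pools centers and only attracts those with the same index. We prove that such a term can still turn coverage into exact recovery. We study a randomized consensus-penalized K-means iteration, in which each center is weakly attracted to the equally indexed initial center of a random user. On well-separated data, the attraction removes redundant centers and routes them to missing clusters along augmenting paths, as in cuckoo hashing. For K equally sized bounded populations, uniformly sampled initial centers and m ≥ (1+ε) ln K users, all users find the true clustering in polynomial time, except with probability exponentially small in m. Independent runs of Lloyd's algorithm can require exp(Ω(K)) users. For the quadratic update we assume means in convex position and a polynomially large separation. For a trimmed update, a constant separation suffices and the threshold ln K is sharp.**

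***Index Terms*—clustering, distributed, consensus, center initialization, cuckoo hashing, perfect matching**

## I. Introduction

Lloyd's algorithm [1] alternates between assigning points to their nearest centers and moving each center to the mean of its points. It has bad fixed points even when the clusters are arbitrarily far apart. Typically, several centers share one cluster while another center serves several clusters [2]. Random initialization can lead to a bad solution with probability $1-e^{-\Omega(K)}$, as shown for Expectation Maximization in [3].

In consensus-based clustering, each of $m$ users maintains $K$ centers, and its $k$-th center is attracted to the $k$-th centers of other users [4]–[6]. Experiments in [4], [6], [7] found these methods more robust to initialization than centralized ones. The explanation offered in [6] is *coverage*: among $mK$ initial centers, every cluster is likely to be represented. This leaves a gap. A center covering a given cluster belongs to another user and has an arbitrary index, and the algorithm neither matches indices nor looks for missing clusters. It is therefore unclear how consensus could make use of that center.

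**Literature review.** Three lines of work are relevant.

*a) Distributed clustering:* The analyses in [4]–[6] establish convergence to fixed points, which need not be correct clusterings. The closest work to ours is by Armacki and Kar [8], whose data model we adopt. They bound the probability that local K-means++ seeds fail to cover a population. They then obtain a mean-squared error (MSE) guarantee by letting the server run an exact clustering algorithm on the pooled seeds. Their scheme has no consensus step, and neither does the one-shot method in [9].

*b) Avoiding bad fixed points:* Known remedies include distance-based seeding [10], drawing order $K\log K$ centers and pruning them [11], swapping centers after comparing costs [12], and detecting centers to split or merge [13]. Each uses a step designed for that purpose.

*c) Cuckoo hashing:* In cuckoo hashing [14], [15], each item has a few admissible slots. An arriving item evicts the occupant of a slot, which then moves to another of its own slots. We borrow two ideas from this area: expansion gives short augmenting paths [15], [16], and random insertion follows a short path with non-negligible probability [17]. That perfect matchings appear in random bipartite graphs at the coverage threshold goes back to [18].

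**Contributions.** We show that a consensus term performs cuckoo hashing, with center indices as items and populations as slots. The relevant condition on the initialization is a perfect matching between indices and populations.

- For the quadratic consensus update, this condition gives exact recovery from every starting state, provided the means are in convex position and the populations are sufficiently tight (Theorem 1).
- For a trimmed update, it is necessary and sufficient under a constant separation (Theorem 2).
- With uniformly sampled initial centers, $(1+\varepsilon)\ln K$ users suffice in both settings (Corollary 1). This is the number needed for coverage alone.
- Without the consensus term, $e^{\Omega(K)}$ users can be needed before even one succeeds (Theorem 3).

To our knowledge, this is the first proof that a consensus update turns coverage into recovery. Our iteration samples the consensus term and evaluates it at the users' initial centers. We do not analyze the synchronous methods in [4], [6], which refresh these centers at every step.

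**Paper organization.** Section II gives the data model and Section III the method. Section IV contains the results and proofs, and Section V concludes.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm and $\mathrm{conv}$ for the convex hull. Superscripts $i$ refer to users, subscripts $j$ to populations and subscripts $k$ to centers. The index $k$ of a center is called its *label*.

## II. Problem Setup

There are $K\ge2$ populations in $\mathbb R^p$. Population $j$ has mean $\mu_j$ and variance $\sigma_j^2=\mathbb E\|y-\mu_j\|^2$.

**Assumption 1.** *Population $j$ is supported in the ball of radius $R>0$ around $\mu_j$. All populations are supported in a closed convex set $\mathcal B$ of diameter at most $D$.*

**Assumption 2.** *Each user holds $n$ independent samples from each population, independently of the other users.*

We measure separation in two ways:

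$$r_0=\min_{j\ne l}\|\mu_j-\mu_l\|,\qquad r=\min_j\ \mathrm{dist}\big(\mu_j,\mathrm{conv}\{\mu_l:l\ne j\}\big).$$

The means are in *convex position* if $r>0$. This holds for affinely independent means. It also holds for distinct means on a sphere of radius $S$, where $r\ge r_0^2/(2S)$. Remark 2 reduces the general case to this one.

When a user is fixed, "population $j$" also refers to that user's $n$ samples from it.

## III. Proposed Method

The *state* of a user is its vector of centers $x=(x_1,\dots,x_K)\in\mathcal B^K$. The *cell* $C_k$ consists of the user's points nearest to $x_k$, with ties broken by the smallest label. It has mass $w_k=|C_k|/n$ and centroid $c_k$, where $c_k=x_k$ if the cell is empty. A state is *correct* if its cells are exactly the $K$ populations.

The methods in [5], [6] add to the K-means cost a quadratic penalty between equally labeled centers of different users. We sample one term of this penalty for each label. Given a center $z_k$ received from a user and a weight $\lambda_k>0$, the minimizer of $\frac1n\sum_{y\in C_k}\|y-u\|^2+\lambda_k\|u-z_k\|^2$ over $u$ is

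$$x_k^+=\frac{w_kc_k+\lambda_kz_k}{w_k+\lambda_k}.\tag{1}$$

Algorithm 1 iterates this update. It never compares costs or aligns labels, and it has no special rule for empty cells. The weights are randomized in order to break ties.

---

**Algorithm 1** K-means with sampled consensus

**Require:** number of centers $K$, weight $\lambda>0$, number of steps $T$.

1. Each user $i$ draws $z_1^i,\dots,z_K^i$ independently and uniformly from its data. The server relays these centers to all users.
2. Each user $i$ sets $x=(z_1^i,\dots,z_K^i)$ and repeats the following $T$ times:
   - Form the cells of $x$.
   - Independently for each $k$, draw $I_k$ uniformly from $[m]$ and $\lambda_k$ uniformly from $[\lambda,2\lambda]$.
   - Update all centers by (1), with $z_k=z_k^{I_k}$.
3. Each user returns the centroids of its final cells.

---

We also consider a *trimmed update*, which limits the influence of distant points and distant centers. Points farther than $7R$ from all centers belong to no cell. If $C_k$ is empty, then $x_k^+=z_k$, as in (1). Otherwise, $x_k^+$ is obtained by moving from $c_k$ toward $z_k$ by the distance $\min\{5R,\|z_k-c_k\|\}$.

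We call $z_k^1,\dots,z_k^m$ the *anchors* of label $k$. An anchor is *in* population $j$ if it is within $R$ of $\mu_j$.

**Definition 1.** *The* anchor graph *is the bipartite graph joining label $k$ to population $j$ whenever $k$ has an anchor in $j$.*

**Definition 2.** *Assign distinct labels, called* residents*, to some of the populations, not necessarily along edges. Call the other populations* vacant*. An* augmenting path *of length $h$ is a sequence $(k_1,j_1,\dots,k_h,j_h)$ of distinct labels and distinct populations in which $k_s$ has an anchor in $j_s$, $k_{s+1}$ is the resident of $j_s$, and $j_h$ is vacant. The anchor graph has* depth at most $L$ *if, for every such assignment, every non-resident label starts an augmenting path of length at most $L$.*

Finite depth implies a perfect matching, by repeated augmentation. Conversely, a perfect matching implies depth at most $K$. Indeed, if no vacant population were reachable from a non-resident label, the reachable labels would outnumber their neighbors by one. Coverage is the weaker requirement that no population is isolated in the graph.

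## IV. Theoretical Analysis

We first show that random anchors have small depth just above the coverage threshold.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, with $r_0>2R$ and $m\ge\max\{2,(1+\varepsilon)\ln K\}$. With probability at least $1-Ce^{-cm}$, the anchor graph of Algorithm 1 has depth at most $C(1+\ln K/\ln m)$.*

*Proof.* The populations of the $mK$ anchors are independent and uniform. Suppose first that $K$ is large in terms of $\varepsilon$ and that $m\le K$. Then $m$ is also large. Put $\alpha=m^{1/4}$, and call a set *small* if it has fewer than $K/\sqrt m$ elements. We claim that, except with probability $e^{-cm}$:

- (a) every small set of $s\ge1$ labels has more than $\alpha s$ neighbors;
- (b) the same holds for small sets of populations;
- (c) any set of labels and any set of populations, neither of them small, are joined by an edge.

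Note that $K\le e^{(1-\varepsilon/2)m}$. Since $\alpha s/K\le1/\alpha$, property (a) fails at size $s$ with probability at most

$$K^s\Big(\frac{eK}{\alpha s}\Big)^{\alpha s}\Big(\frac{\alpha s}{K}\Big)^{ms}\le\big(Ke^\alpha\alpha^{\alpha-m}\big)^s\le e^{-ms}.$$

For (b), the number of neighbors of $s$ given populations is binomial with parameters $K$ and $q=1-(1-s/K)^m$. If $s\le\varepsilon K/(4m)$, then $(1-\varepsilon/8)ms\le Kq\le ms$. By the Chernoff and union bounds, (b) then fails at size $s$ with probability at most

$$\big(Ke^{-(1-\varepsilon/8)m}(em)^\alpha\big)^s\le e^{-\varepsilon ms/4}.$$

For the remaining small sets, $q\ge\varepsilon/8$ and $\alpha s\le Kq/2$, so each fails with probability at most $e^{-\varepsilon K/64}$. There are at most $(e\sqrt m)^{K/\sqrt m}\le e^{\varepsilon K/128}$ of them. Finally, with $s=\lceil K/\sqrt m\rceil$, property (c) fails with probability at most $\binom Ks^2e^{-ms^2/K}\le e^{-K/2}$. Summing these bounds proves the claim.

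Now fix residents and a non-resident label $k_1$. Starting from $\{k_1\}$, repeatedly replace the current set of labels by the residents of its neighbors. By (a), the set grows by a factor $\alpha$ until it has a vacant neighbor or is no longer small.

Similarly, start from the $v\ge1$ vacant populations. Repeatedly replace the current set by the populations whose residents are adjacent to it. Exactly $v$ labels are non-residents, so by (b) a small set of size $s\ge v$ grows to size at least $\alpha s-v\ge(\alpha-1)s$.

Unless the first search has already reached a vacant population, (c) joins the two searches. Removing loops gives an augmenting path of length at most $2+2\lceil\log_{\alpha-1}K\rceil$.

If $K$ is large and $m>K$, apply this result to $\lfloor m/K\rfloor$ disjoint groups of $K$ users. One successful group suffices, since extra edges cannot increase the depth. If $K$ is bounded, some user's anchors form a perfect matching, except with probability $(1-K!/K^K)^m$, and the depth is then at most $K$. □

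The next two theorems concern a single user. They hold for every fixed dataset with $n$ points within $R$ of each $\mu_j$, and for any $m\ge1$ fixed anchors per label, each lying in some population. The data and the anchors belong to $\mathcal B$.

**Theorem 1.** *Let $r>0$ and let the anchor graph have depth at most $L$. Define*

$$N=L+\lceil m\ln(4K^2)\rceil,\qquad\lambda_0=\frac{(r/D)^2}{32NK^4m^{2L}}.$$

*Suppose that $(R/D)^{1/8}\le\lambda\le\lambda_0$. From every state in $\mathcal B^K$, the iteration in Algorithm 1 reaches a correct state within $4/\lambda_0$ steps in expectation, and it remains correct afterwards.*

**Theorem 2.** *Let $r_0>14R$ and use the trimmed update, starting each center at one of its anchors. If the anchor graph has no perfect matching, the state is never correct. Otherwise, let $L\le K$ bound its depth. Then a correct state is reached within $K(L+1)m^{2L+2}$ steps in expectation, and the state remains correct afterwards.*

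**Corollary 1.** *For each $\varepsilon\in(0,1)$ there are $a,c,C>0$ with the following property. Let Assumptions 1 and 2 hold, let $m\ge\max\{2,(1+\varepsilon)\ln K\}$, and put $\lambda_*=(r/D)^2(mK)^{-a}$. Run Algorithm 1 either*

- *with update (1), assuming $(R/D)^{1/8}\le\lambda\le\lambda_*$ and $T\ge9m/\lambda_*$; or*
- *with the trimmed update, assuming $r_0>14R$ and $T\ge(mK)^a$.*

*Then all users finish in correct states with probability at least $1-Ce^{-cm}$. The output of each user satisfies, for all $j\in[K]$,*

$$\mathbb E\min_k\|c_k-\mu_j\|^2\le\frac{\sigma_j^2}{n}+CD^2e^{-cm}.$$

*If instead $m\le(1-\varepsilon)\ln K$ and $r_0>14R$, the trimmed update fails with probability tending to one as $K\to\infty$.*

The next result shows that neither restarts nor the reseeding of empty cells can account for this guarantee.

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $K\ge8$ and $0<R\le10^{-3}$, there are populations satisfying Assumption 1, with $D=2$, $r\ge1/100$ and $r_0>14R$, on which the following holds. Given $n\ge2$ samples per population and $K$ uniformly drawn initial centers, the probability that Lloyd's algorithm ever reaches a correct state is at most $2e^{-cK}$. This remains true if centers with empty cells may be moved to arbitrary data points.*

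We make some remarks before giving the proofs.

**Remark 1.** *The mechanism is the mismatch of labels between users. A center usually draws an anchor from another population and is displaced by more than the cluster radius. It keeps its cluster if it has no competitor. If a better placed center is present, its cell becomes empty and (1) sends it to one of its anchors. There it can evict another center or take over a poorly served population. On the instance of Theorem 3, with $R$ small enough, this reduces the required number of users from $e^{\Omega(K)}$ to $(1+\varepsilon)\ln K$.*

**Remark 2.** *Convex position can be enforced with one additional feature. Fix $o\in\mathcal B$ and map $y$ to $(y,\|y-o\|^2/D)$. The affine function $(y,t)\mapsto Dt-2\langle y-o,\mu_j-o\rangle+\|\mu_j-o\|^2$ equals $\|y-\mu_j\|^2$ on the image, and its gradient has norm at most $\sqrt5D$. Theorem 1 uses the $\mu_j$ only as centers of balls. It therefore applies to the mapped data, with $(R,D,r)$ replaced by $(\sqrt5R,\sqrt2D,r_0^2/(\sqrt5D))$.*

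**Remark 3.** *For update (1), Corollary 1 requires $r/R$ to exceed a polynomial of large degree in $m$, $K$ and $D/r$. This is more restrictive than the separation of order $\sqrt{mK}$ needed in [8] with a spectral server, while the trimmed update needs less. At these separations, clustering the pooled anchors directly would also succeed. The content of our results is that the consensus term does this work by itself.*

We prove Theorem 2 first, since it shows the mechanism in its simplest form.

*Proof of Theorem 2.* We claim that each center always lies within $6R$ of the mean of a population in which its label has an anchor. Call this population its *site*.

The claim holds initially. Whenever it holds, the center is within $7R$ of all points of its site and farther than $7R$ from all other points, so its cell lies in its site. Thus a center with a nonempty cell keeps its site, while a center with an empty cell moves to an anchor. The claim follows by induction.

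In particular, an occupied site stays occupied, and the state is correct exactly when all populations are occupied. In that case the sites form a perfect matching, which proves necessity.

Consider a center with a nonempty cell at site $j$ that draws an anchor outside $j$. It ends at distance at least $3R$ from every point of $j$. Suppose that a second center, whose cell is empty or lies in $j$, draws an anchor in $j$. The second center ends within $2R$ of every point of $j$, so the cell of the first becomes empty. We say that the first center is *evicted*. When both anchors are available, this pair of draws has probability at least $m^{-2}$.

In an incorrect state, choose a label with a nonempty cell as the resident of each occupied site. Take an augmenting path $(k_1,j_1,\dots,k_h,j_h)$ from a non-resident label, with $h\le L$. If no label on it has an empty cell, one eviction creates such a label. Namely, if the site of $k_1$ is $j_1$, let $k_1$ evict $k_2$. Otherwise, let the resident of its site evict $k_1$.

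Now let $k_s$ be the last label on the path with an empty cell. If $s<h$, let it evict $k_{s+1}$, which has an anchor in $j_{s+1}\ne j_s$. The labels $k_{s+1},\dots,k_h$ keep their sites during this step, so we can repeat with a larger $s$. When $s=h$, let $k_h$ draw its anchor in $j_h$.

Hence a new site is occupied within $L+1$ steps with probability at least $m^{-2(L+1)}$. At most $K$ such events are needed. □

Under update (1), cells can contain several populations or tiny parts of them, and the number of well-served populations can decrease. We use the K-means cost to control these effects.

*Proof of Theorem 1.* Rescale so that $D=1$, and set

$$\gamma=\frac{r^2}{8K^3},\qquad\rho=\frac{\lambda r^2}{40},\qquad\delta=\frac1{4Nm^2}.$$

The hypotheses give

$$R\le\rho\le\lambda\le\frac{r^2}{2000},\qquad\frac{K\lambda}2\le\gamma,\qquad2K\lambda+R\le\frac r{8K^2}.\tag{2}$$

For each $j$, choose a unit vector $u_j$ with $\langle u_j,\mu_l-\mu_j\rangle\ge r$ for all $l\ne j$.

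From a correct state, each center moves to within $R+2\lambda$ of the mean of its population. The next state is therefore correct, and it remains to bound the time to reach one.

*Step 1: The cost almost decreases.* Let $F(x)=\frac1n\sum_y\min_k\|y-x_k\|^2\le K$. Since $w_k\lambda_k^2/(w_k+\lambda_k)^2\le\lambda/2$, we have

$$F(x^+)\le\frac1n\sum_k\sum_{y\in C_k}\|y-x_k^+\|^2\le F(x)-\sum_kw_k\|x_k-c_k\|^2+\frac{K\lambda}2.\tag{3}$$

Call a step *productive* if $F(x^+)\le F(x)-\gamma$. Call a state *unstable* if $\sum_kw_k\|x_k-c_k\|^2\ge2\gamma$. Every step from an unstable state is productive.

A cell is *merged* if it is a union of at least two entire populations. Those populations are also called merged. We record two facts.

**(A)** If $x$ is not unstable and $\|x_k-\mu_j\|\le r/(8K^2)$, then $C_k$ has mass less than $1/K$ outside population $j$.

Otherwise, projecting on $u_j$ gives

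$$w_k\|c_k-x_k\|\ge\frac rK-K\Big(R+\frac r{8K^2}\Big)\ge\frac r{2K}.$$

Since $w_k\le K$, the state would be unstable.

**(B)** If $j$ is merged in $x$ and some center of $x^+$ is within $r/4$ of $\mu_j$, then the step is productive.

Indeed, at least half of a merged cell $C_k$ lies outside any given population. Hence

$$\|c_k-\mu_l\|\ge r/2-R\quad\text{for all }l.\tag{4}$$

If $C_k$ contains $j$, the points of $j$ are at distance at least $r/2-2R-\lambda\ge0.47r$ from $x_k^+$. They are within $0.26r$ of another new center. The first inequality in (3) thus has slack at least $r^2/8\ge2\gamma$.

*Step 2: Random weights break ties.* Given the drawn anchors, call label $k$ *pinned* if

$$\frac{w_k}{w_k+\lambda}\|c_k-z_k\|\le\rho,$$

and *loose* otherwise. A pinned center ends within $\rho$ of its anchor. Call a step *clean* if the new cell of every loose label is a union of entire populations, possibly none. We show that, from any state,

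$$\mathbb P(\text{the step is not clean})\le\delta.\tag{5}$$

Condition on the drawn anchors, fix a loose label $k$, and condition on all other weights. Then $x_k^+$ lies on a fixed ray from $z_k$, at distance $\xi=w_k\|c_k-z_k\|/(w_k+\lambda_k)$. We have

$$\Big|\frac{d\xi}{d\lambda_k}\Big|\ge\frac{\rho(w_k+\lambda)}{(w_k+2\lambda)^2}\ge\frac\rho{4K},$$

so $\xi$ has density at most $4K/(\lambda\rho)$.

Let $b$ be the distance from $\mu_j$ to the nearest of the other new centers. If $k$ receives some but not all of population $j$, then $\big|\|x_k^+-\mu_j\|-b\big|\le2R$, and hence $\big|\|x_k^+-\mu_j\|^2-b^2\big|\le4R$. The expression inside the last absolute value is a monic quadratic in $\xi$. This confines $\xi$ to a set of length at most $2\sqrt{8R}\le6\lambda^4$. A union bound over $k$ and $j$ gives the probability bound $960K^3\lambda^2/r^2\le\delta$, proving (5).

*Step 3: The state after a clean step.* Call a cell a *fragment* of population $j$ if it is a nonempty proper subset of $j$, its center is within $2\rho$ of $\mu_j$, and its label has an anchor in $j$. Call a state *regular* if it is not unstable and every nonempty cell is a single population, a merged cell or a fragment.

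**(C)** After a clean step, the state is unstable or regular. In the latter case, every label holding a fragment of $j$ was pinned to an anchor in $j$ during that step.

To see this, suppose the new state is not unstable and population $j$ is split among several labels. All these labels were pinned. One of them holds mass at least $1/K$ of $j$, so by (A) its drawn anchor is in $j$. Its center is closer to all points of $j$ than any center pinned elsewhere. Hence all labels sharing $j$ drew anchors in $j$. By the same argument they hold no part of another split population, and by (A) they hold no other entire population. This proves (C).

Facts (A) and (B) have the following consequence.

**(D)** In a regular state, a center within $r/(8K^2)$ of $\mu_j$ has its cell inside $j$. Moreover, in a nonproductive step between regular states, merged populations remain merged.

For the second assertion, a population that is not merged in a regular state has a center within $\max\{2\rho,\sqrt{2\gamma}+R\}\le r/4$ of its mean, so (B) applies.

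Call a label *free* if $w_k\le\lambda^2r/10$. Free labels include those with empty cells.

**(E)** A free label that draws an anchor in $j$ ends within $\lambda r/8$ of $\mu_j$. In a regular state, a label that is not free can be pinned to an anchor in $j$ only if its cell lies in $j$.

The first assertion follows from $\|x_k^+-z_k\|\le w_k/\lambda$. For the second, a cell that is merged or lies in another population has $\|c_k-z_k\|\ge r/3$, using (4) in the merged case. Also $w_k/(w_k+\lambda)\ge\lambda r/11$, so the label is loose.

*Step 4: A label becomes free.* Let $N_0=\lceil m\ln(4K^2)\rceil$. From any state, with probability at least $1/2$, one of the next $N_0$ states is correct, unstable, or regular with a free label.

Suppose that all $N_0$ steps are clean and no such state occurs. All $N_0$ states are then regular and have no free label. The last is incorrect and has $K$ nonempty cells, so two labels hold fragments of some population $j$. Applying (C) and (E) backward in time shows that both labels drew anchors in $j$ at all $N_0$ steps.

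Since the anchor graph has a perfect matching, one of the two has an anchor outside $j$. A union bound over this label and $j$ bounds the probability of such draws by $K^2(1-1/m)^{N_0}\le1/4$. By (5), some step fails to be clean with probability at most $N_0\delta\le1/4$.

*Step 5: Evictions follow an augmenting path.* In a regular state, a *chain* of length $h$ is a sequence $(k_1,j_1,\dots,k_h,j_h)$ of distinct labels and distinct populations such that:

- $k_s$ has an anchor in $j_s$ for all $s$, and $j_h$ is merged;
- $k_1$ is free or its cell lies in $j_1$;
- if $h\ge2$, the cell of $k_2$ lies in $j_1$ and has mass at least $1/K$;
- for $2\le s<h$, the cell of $k_{s+1}$ is all of $j_s$.

A regular state with a free label has a chain of length at most $L$. To construct it, give each population that is not merged a resident, namely a label holding its largest part. A free label is not a resident, so it starts an augmenting path of length at most $L$. If no population on this path is split, the path is a chain. Otherwise, let $j_s$ be the last split population on it. Replace everything before $j_s$ by one label, other than $k_{s+1}$, that holds a fragment of $j_s$.

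If $h=1$, then $k_1$ must be free. By (E) and (B), the next step is productive with probability at least $1/m$.

Let $h\ge2$. We claim that, with probability at least $m^{-2}-\delta$, the step is productive, or the new state is unstable, or the new state is regular and has a shorter chain.

First reveal the draws of all labels outside $\{k_2,\dots,k_h\}$. With probability at least $1/m$, label $k_1$ draws an anchor in $j_1$ and so ends within $\lambda r/8$ of $\mu_{j_1}$. In that case, let $s<h$ be the largest index such that some revealed center ends within $\lambda r/8$ of $\mu_{j_s}$. With conditional probability at least $1/m$, label $k_{s+1}$ draws an anchor in $j_{s+1}$. Its new distance from $\mu_{j_s}$ is then at least

$$\frac\lambda{1+\lambda}(r-2R)-R\ge\frac{\lambda r}2,$$

so it receives no point of $j_s$.

Suppose that these two draws occur and the step is clean. We may also assume that the step is nonproductive and the new state is regular. For each $t<h$, center $k_{t+1}$ ends within $2K\lambda+R$ of $\mu_{j_t}$. By (2) and (D), its new cell lies in $j_t$. In particular, the new cell of $k_{s+1}$ is empty.

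For $s<t<h$, the new cell of $k_{t+1}$ is either empty or all of $j_t$. Indeed, if this label draws an anchor outside $j_t$, it is loose by (E), and the step is clean. If it draws an anchor in $j_t$, it ends within $R$ of $\mu_{j_t}$. Every other center is then farther than $\lambda r/8>3R$ from that mean. This follows from the choice of $s$ for the revealed centers, and the remaining centers stay near other means. So the label keeps all of $j_t$.

Let $t\ge s$ be the largest index below $h$ for which $k_{t+1}$ has an empty new cell. By (D), $j_h$ is still merged. Hence $(k_{t+1},j_{t+1},\dots,k_h,j_h)$ is a shorter chain, and the claim follows.

Iterating the claim, a chain of length at most $L$ leads to a productive step within $L$ steps with probability at least $(m^{-2}-\delta)^L\ge\frac34m^{-2L}$.

*Step 6: Expected time.* Put $q=m^{-2L}/4$, so that $\lambda_0=q\gamma/(NK)$. By Steps 4 and 5, a block of $N=N_0+L$ steps from any state contains a productive step or ends in a correct state with probability at least $q$.

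Define $V(x)=F(x)+\gamma$ on incorrect states and $V(x)=0$ on correct ones. By (3), the expected change of $V$ over a block that starts in an incorrect state is at most

$$\frac{NK\lambda}2-q\gamma\le-\frac{q\gamma}2.$$

Since $0\le V\le2K$, summing over blocks shows that the expected number of blocks starting in an incorrect state is at most $4K/(q\gamma)$. This amounts to $4/\lambda_0$ steps. □

*Proof of Corollary 1.* On the event in Lemma 1, we have $m^{2L}\le(mK)^{2C}$. For $a$ large enough, this gives $\lambda_0\ge\lambda_*$. The bounds in Theorems 1 and 2 hold from every reachable state. By Markov's inequality, each interval of twice the stated length therefore ends in a correct state with conditional probability at least $1/2$. For $a$ large enough, $T$ contains $m$ such intervals, so some user fails with probability at most $m2^{-m}$.

In a correct state, the centroids are the sample means of the populations, whose MSEs are $\sigma_j^2/n$. Otherwise, the squared error is at most $D^2$. This gives the MSE bound.

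Finally, if $mK\le(1-\varepsilon)K\ln K$, the coupon collector's theorem shows that some population contains no anchor with probability tending to one. There is then no perfect matching, and Theorem 2 applies. □

*Proof of Theorem 3.* Let $G=\lfloor K/4\rfloor$ and take orthonormal vectors $a_1,\dots,a_G,e_1,\dots,e_K$. For $g\le G$ and $j\in\{2g-1,2g\}$, set $\mu_j=a_g+e_j/100$. For $j>2G$, set $\mu_j=e_j/100$, and call these populations *central*. Let each population be uniform on its ball of radius $R$. Every data point is then within $0.011$ of the origin or of some $a_g$, and the points are almost surely distinct.

Let $X$ count the indices $g$ for which population $2g-1$ contains exactly two initial centers, at distinct points, and population $2g$ contains exactly one. Then

$$\mathbb EX=3G\binom K3K^{-3}\Big(1-\frac2K\Big)^{K-3}\Big(1-\frac1n\Big)=\Omega(K).$$

Changing one initial center changes $X$ by at most two. The bounded differences inequality [19] gives $\mathbb P(X=0)\le\exp(-(\mathbb EX)^2/(2K))$. Also, some initial center is central, except with probability at most $2^{-K}$.

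Suppose that $X\ge1$ and some initial center is central. Fix a counted $g$. Let $A$ and $B$ be the data from populations $2g-1$ and $2g$, and let $Z$ be the remaining data. We show by induction that:

- (i) every center lies in $\mathrm{conv}A$, $\mathrm{conv}B$ or $\mathrm{conv}Z$, and each of these sets contains a center;
- (ii) some center in $\mathrm{conv}Z$ is within $0.011$ of a point $\sum_h\theta_ha_h$ with $\theta_h\ge0$ and $\sum_h\theta_h\le1/2$.

Both properties hold initially. By (ii), central points have a center in $\mathrm{conv}Z$ within distance $0.53$, and the other points of $Z$ have one within $1.15$. Their distances to $\mathrm{conv}(A\cup B)$ exceed $0.97$ and $1.39$, respectively. Points of $A$ and $B$ have a center in their own hull within $2R$, while the other hulls are farther than $0.01$.

Thus every cell lies in $A$, $B$ or $Z$. This preserves (i), even when centers with empty cells are moved to data points. At least half of $Z$ is central, so the same holds for some nonempty cell. The centroid of that cell satisfies (ii).

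Initially, $A$ is split among at least two cells. Their centroids are distinct, because the Voronoi regions are disjoint convex sets. If one center received all of $A$ at the next step, it would serve each of these cells at least as well as that cell's centroid does. It would then equal two distinct centroids, which is impossible. Hence $A$ remains split forever. □

## V. Conclusion

We showed that a sampled consensus term can convert coverage by the users' initial centers into exact recovery of well-separated populations. Mismatched labels displace the centers, and the resulting evictions follow augmenting paths between labels and populations. Under our separation conditions, $(1+\varepsilon)\ln K$ uniformly initialized users suffice, while independent runs of Lloyd's algorithm can need exponentially many. Two questions remain open: whether the quadratic update succeeds at constant separation, and whether the guarantee survives when the exchanged centers are refreshed at every step.
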